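# Simultaneous distillation of quantum resources and the Poisson bracket of their relative entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum resource can be distilled at its optimal rate without knowing the input state. We ask whether one protocol can extract several resources from the same copies, each at its optimal rate. We find an obstruction in the Poisson bracket of the regularised relative entropies of resource. Take any two finite-dimensional theories obeying the Brandão–Plenio axioms, and any full-rank state at which both entropies are differentiable, as they are almost everywhere. A non-zero bracket then forces a loss of rate, even if the state is known. For theories with multiplicative support functions, which include athermality and coherence but not entanglement in general, we prove the converse: finitely many resources can be distilled simultaneously and universally if and only if their entropies Poisson commute. The obstruction requires no additivity, and it can be detected without evaluating a regularised quantity. It implies that the entanglement of a mixed three-qubit state across two cuts cannot always be distilled at both optimal rates. We also show that entanglement and work can both be extracted optimally from every state exactly when the Hamiltonian has no interaction term.

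## Introduction

### Quantum resources, one at a time

In the framework of Brandão and Plenio [1, 2], the asymptotic value of a quantum state $\rho$ is a single number, its regularised relative entropy $D^\infty(\rho\|\mathcal S)$ from the free states. The generalised quantum Stein's lemma [3, 4] identifies this number as the best error exponent of a test that accepts $\rho^{\otimes n}$ and rejects all free states. Such a test can be turned into an optimal distillation protocol.

Lami, Regula and Takagi [5] showed that the test and the protocol need not be tailored to $\rho$. Universality has since been extended to correlated sources [6] and to distillation by local operations and classical communication [7]. All these protocols are still tailored to one resource. Yet a state usually carries several: it may be out of equilibrium, coherent, and entangled across more than one cut. Must we choose which of them to extract?

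At first sight no choice is needed. An optimal test accepts $\rho^{\otimes n}$ almost surely and so barely disturbs it, which suggests running the tests in succession. But the second test must also reject its own free states with exponential confidence, and the first test may disturb those states severely.

Conflicts of this kind are known in explicit settings. Berta, Brandão and Hirche [8] showed that a composite alternative can be harder to reject than each of its members. Mosonyi, Szilágyi and Weiner [9] constructed such examples with only two i.i.d. alternatives. Collins [10] recently disproved the simultaneous smoothing conjecture of Drescher and Fawzi [11] for overlapping marginals. Theories with several resources have been studied axiomatically [12] and under symmetry constraints [13]. To our knowledge, no criterion is available for two general resources, whose optimal free states may be correlated across copies and whose rates have no closed form.

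### Summary of results

We call resource theories *compatible* if the composite Stein's lemma of [5] holds for all of them with the same tests. We relate compatibility to the Poisson bracket
$$
\{f_1,f_2\}(\rho)=i\operatorname{Tr}\rho\,[\nabla f_1(\rho),\nabla f_2(\rho)],\qquad f_j=D^\infty(\,\cdot\,\|\mathcal S^j).
$$

* For any two theories obeying the Brandão–Plenio axioms, a non-zero bracket at a full-rank point of differentiability rules out jointly optimal tests, with an exponential strong converse (Theorem 1).
* For theories with multiplicative support functions, compatibility is equivalent to the vanishing of all pairwise brackets (Theorem 2).
* Compatible resources can be distilled by one state-independent protocol, all at their optimal rates. A non-zero bracket makes this impossible even for a known state (Theorem 3).

We then apply these results to entanglement and work, derive a single-copy criterion in terms of resource witnesses, and apply that criterion to three qubits. Two questions remain open. We do not determine the size of the loss, and we do not prove that vanishing brackets suffice without multiplicativity.

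## Testing several resources at once

Let $\mathcal H$ have finite dimension $d$. Logarithms are natural. A **theory** is a sequence $\mathcal S=(\mathcal S_n)_n$ of sets of states on $\mathcal H^{\otimes n}$ obeying the Brandão–Plenio axioms. That is, each $\mathcal S_n$ is closed, convex and invariant under permutations, the sequence is closed under tensor products and partial traces, and $\mathcal S_1$ contains a state $\tau\ge c\mathbb 1>0$. For a state $\rho$ and an operator $T\geq 0$ on $\mathcal H^{\otimes n}$, write
$$
f(\rho)=D^\infty(\rho\|\mathcal S)=\inf_n\frac1n\min_{\sigma\in\mathcal S_n}D(\rho^{\otimes n}\|\sigma),\qquad \beta(T)=\max_{\sigma\in\mathcal S_n}\operatorname{Tr}T\sigma .
$$
The function $f$ is continuous (see [5, Appendix C]). A **test** is an operator $0\le T\le\mathbb 1$.

We use two known results. By [5, Theorem 1], for every non-empty set $\mathcal R$ of states there are tests with
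$$
\inf_{\rho\in\mathcal R}\operatorname{Tr}T_n\rho^{\otimes n}\to1,\qquad \beta(T_n)\le\exp\Big(-n\inf_{\rho\in\mathcal R}f(\rho)+o(n)\Big).\tag{1}
$$
By asymptotic equipartition [1, 14], for every $\rho$ there are states $\tilde\rho_n$ and full-rank $\sigma_n\in\mathcal S_n$ with
$$
\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0,\qquad \tilde\rho_n\le e^{nf(\rho)+o(n)}\sigma_n.\tag{2}
$$

Given theories $\mathcal S^1,\dots,\mathcal S^m$ on $\mathcal H$, we attach an index $j$ to these objects. The theories are **compatible** if, for every $\mathcal R$, a single sequence of tests satisfies (1) for all $j$.

A state is **regular** for $\mathcal S$ if it has full rank and $f$ is differentiable there. Since $f$ is convex (Lemma 7), almost every state is regular. The gradient at a regular state $\rho$ is the unique Hermitian operator $W$ such that $f(\rho')=\operatorname{Tr}W\rho'+o(\|\rho'-\rho\|_1)$ for states $\rho'\to\rho$. At a state that is regular for two theories, we set
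$$
\{f_1,f_2\}(\rho)=i\operatorname{Tr}\rho\,[W_1,W_2].
$$
This is the rate at which $f_1$ changes under the evolution $\dot\rho=i[W_2,\rho]$. For the entropies of two overlapping subsystems, the same expression is the modular commutator of Kim, Shi, Kato and Albert [15].

## Main result #1: compatibility and the Poisson bracket

> **Theorem 1.** Let $\mathcal S^1,\mathcal S^2$ be theories, and let $\rho$ be regular for both, with $\{f_1,f_2\}(\rho)\ne0$. Then there is $\delta>0$ such that, for all large $n$, every test $T$ on $\mathcal H^{\otimes n}$ with
> $$\beta_1(T)\le e^{-n(f_1(\rho)-\delta)}\quad\text{and}\quad\beta_2(T)\le e^{-n(f_2(\rho)-\delta)}$$
> satisfies $\operatorname{Tr}T\rho^{\otimes n}\le e^{-n\delta}$.

Call a theory **multiplicative** if
$$
\beta(Y_1\otimes\dots\otimes Y_n)=\beta(Y_1)\cdots\beta(Y_n)
$$
for all $Y_i\ge0$ on $\mathcal H$. This is a weak form of the polar assumption of Fang, Fawzi and Fawzi [16]. It holds for athermality, for coherence and block coherence, and for the convex hulls of products of states from any admissible $\mathcal S_1$. It fails for separable states in general.

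> **Theorem 2.** For a multiplicative theory, every full-rank state is regular. Multiplicative theories $\mathcal S^1,\dots,\mathcal S^m$ are compatible if and only if $\{f_j,f_k\}=0$ on all full-rank states, for all $j,k$.

In particular, pairwise compatible multiplicative theories are jointly compatible.

The difficulty in Theorem 1 is that nearly optimal free states are specified only up to factors $e^{o(n)}$. This gives no control over commutators of their logarithms. We therefore work with the regularised Rényi divergences, which turn out to be spectral radii in a commutative Banach algebra. Gelfand duality bounds their slope at order one by half the variance of $W$. With this sharp constant, a maximum principle shows that an optimal test for $\mathcal S^1$ cannot reject small displacements of $\rho$ along $\pm i[W_1,\rho]$ with an exponent of quadratic order. If the bracket is non-zero, an optimal test for $\mathcal S^2$ must do so in one of the two directions.

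For Theorem 2, we show that the trajectories of the flow generated by $f$ extend analytically to complex time. When the flows commute, we superpose the purified i.i.d. states along their joint orbit. One contour shift per theory then gives all the optimal exponents.

Two ideas here come from complex geometry. Finski [17] studied submultiplicative norms on rings of polynomials through their supremum norms. The relation between Poisson brackets, complex interpolation and complexified Hamiltonian flows goes back to Mabuchi and Semmes [18]. We do not use their theorems. Complete proofs are in the Appendix.

## Main result #2: simultaneous universal distillation

Fix target states $\omega_j$ with $f_j(\omega_j)>0$. A **joint protocol** is a sequence of channels from $\mathcal H^{\otimes n}$ to $m$ registers, each consisting of copies of $\mathcal H$. We require the reduced channel into register $j$ to be asymptotically resource non-generating for $\mathcal S^j$. This means that every $\sigma\in\mathcal S^j_n$ is mapped to a state bounded by $1+o(1)$ times a free state of $\mathcal S^j$, uniformly in $\sigma$.

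The protocol **achieves** rates $(R_j)_j$ on $\rho$ if, on input $\rho^{\otimes n}$, the first $\lfloor nR_j\rfloor$ systems of each register $j$ approach $\omega_j^{\otimes\lfloor nR_j\rfloor}$ in trace distance. Non-positive rates impose no condition.

> **Theorem 3.** Put $R_j(\rho)=f_j(\rho)/f_j(\omega_j)$.
>
> (a) If $\mathcal S^1,\dots,\mathcal S^m$ are compatible, then for every $\delta>0$ one joint protocol achieves $(R_j(\rho)-\delta)_j$ on every state $\rho$.
>
> (b) Under the hypotheses of Theorem 1, there is $\delta>0$ such that no joint protocol achieves $(R_1(\rho)-\delta,\,R_2(\rho)-\delta)$ on $\rho$.

*Proof.* (a) Fix $\epsilon>0$. Cover the state space by finitely many open sets $\mathcal R_k$ on which each $f_j$ varies by at most $\epsilon$, and put $r_{jk}=\inf_{\mathcal R_k}f_j$. As in [5], we begin with tomography. Measuring $\lceil\sqrt n\rceil$ copies gives an index $k$ such that $\rho\in\mathcal R_k$ with probability tending to one.

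Apply the joint test for $\mathcal R_k$ to the other copies. If it accepts, prepare in register $j$ the approximation (2) to $\omega_j^{\otimes s_{jk}}$, where
$$
s_{jk}=\big\lfloor n\,(r_{jk}-\epsilon)_+/f_j(\omega_j)\big\rfloor .
$$
In all cases, fill the unused places with $\tau_j$. This achieves the rates $(f_j(\rho)-2\epsilon)/f_j(\omega_j)$.

Now let the input lie in $\mathcal S_n^j$. Its marginal on the tested copies is free. Hence the probability of obtaining $k$ and then accepting is at most $e^{-nr_{jk}+o(n)}$. If $s_{jk}>0$, this branch contributes to register $j$ at most $e^{-n\epsilon+o(n)}$ times a free state, by (2). All other branches output a free state in that register. The protocol is therefore admissible.

(b) Suppose that channels $\mathcal E_n$ achieve these rates. Let $E_j$ be the tests (1) for $\omega_j$, acting on the first $\lfloor n(R_j(\rho)-\delta)_+\rfloor$ systems of register $j$. The test $T=\mathcal E_n^\dagger(E_1\otimes E_2)$ accepts $\rho^{\otimes n}$ with probability tending to one. Since $E_1\otimes E_2$ is bounded by both $E_1\otimes\mathbb 1$ and $\mathbb 1\otimes E_2$,
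$$
\beta_j(T)\le\exp\big(-n(f_j(\rho)-\delta f_j(\omega_j))+o(n)\big),\qquad j=1,2.
$$
For small $\delta$ this contradicts Theorem 1. ∎

## Applications

### Resources and work

Let $\gamma=e^{-H}/\operatorname{Tr}e^{-H}$. Athermality is the theory $\{\gamma^{\otimes n}\}$, and $f_\gamma=D(\cdot\|\gamma)$ measures the extractable work. A resource compatible with it must be a conserved quantity.

**Corollary 4.** Let $\mathcal S$ be any theory. Each of the following statements implies the next.

1. Every $\mathcal S_n$ is invariant under conjugation by $(e^{-isH})^{\otimes n}$, for all real $s$.
2. $\mathcal S$ is compatible with athermality.
3. $f(e^{-isH}\rho e^{isH})=f(\rho)$ for all $\rho$ and $s$.

For bipartite entanglement, all three are equivalent to $H=H_A\otimes\mathbb 1+\mathbb 1\otimes H_B$.

*Proof.* Assume 1. Closing $\mathcal R$ under time evolution does not change $\inf_{\mathcal R}f$. We may therefore average the test $T$ in (1) over time, so that it commutes with $\gamma^{\otimes n}$. Let $T'$ be the test (1) for athermality, and put $E=T^{1/2}T'T^{1/2}$. Then $E\le T$ and $\operatorname{Tr}E\gamma^{\otimes n}\le\operatorname{Tr}T'\gamma^{\otimes n}$. By gentle measurement, $\operatorname{Tr}E\rho^{\otimes n}\to1$ uniformly on $\mathcal R$. This proves 2.

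Assume 2. The gradient of $f_\gamma$ is $\ln\rho-\ln\gamma$. Theorem 1 thus gives $\operatorname{Tr}W[H,\rho]=0$ at every regular state. Time evolution preserves Lebesgue measure, so almost every orbit is regular at almost every time. Since $f$ is locally Lipschitz on full-rank states, it is constant on almost every orbit. Continuity gives 3.

For entanglement, $f$ equals the entanglement entropy on pure states. Under 3, product vectors therefore stay product. Differentiating in $s$ gives $\langle a',b'|H|a,b\rangle=0$ whenever $a'\perp a$ and $b'\perp b$. The operators $|a\rangle\langle a'|$ span the traceless matrices, so $H$ has no interaction term. Such an $H$ satisfies 1. ∎

### A single-copy criterion

Theorem 1 can be applied even when neither entropy is known. A theory is **faithful** if $f$ vanishes only on $\mathcal S_1$, as is the case for entanglement [1, 19]. A **witness at** $\rho_\star\in\mathcal S_1$ is a non-zero Hermitian operator $N$ with $\operatorname{Tr}N\sigma\ge0$ on $\mathcal S_1$ and $\operatorname{Tr}N\rho_\star=0$.

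**Corollary 5.** Let $\mathcal S^1,\mathcal S^2$ be faithful theories, and let $\rho_\star\in\mathcal S_1^1\cap\mathcal S_1^2$ have full rank. Suppose that each theory has a witness $N_j$ at $\rho_\star$ that is unique up to positive scaling, and that $\operatorname{Tr}\rho_\star[N_1,N_2]\ne0$. Then the hypotheses of Theorem 1 hold on a set of positive measure in every neighbourhood of $\rho_\star$.

*Proof.* The operators $N_1,N_2,\mathbb 1$ are linearly independent, so some traceless Hermitian $\Delta$ has $\operatorname{Tr}N_j\Delta<0$ for both $j$. Hence the open set of states that are free in neither theory has $\rho_\star$ in its closure.

At a regular state $\rho$ in this set, $\operatorname{Tr}W_j\rho=f_j(\rho)>0$, while convexity gives $\operatorname{Tr}W_j\sigma\le f_j(\sigma)=0$ on $\mathcal S_1^j$. As $\rho\to\rho_\star$, every limit point of $-W_j/\|W_j\|_2$ is therefore a witness at $\rho_\star$, and must equal $N_j/\|N_j\|_2$. The bracket is thus non-zero at all such states close to $\rho_\star$. ∎

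For pure three-party states, the cuts can be tested simultaneously without loss, since a simultaneously smoothed vector [10, 11] is a joint test. Mixed states behave differently.

**Corollary 6.** For three qubits, entanglement across $A|BC$ and entanglement across $B|CA$ are incompatible. The conclusions of Theorems 1 and 3(b) hold on a set of states of positive measure.

*Proof.* Write $|A\rangle=|100\rangle$, $|B\rangle=|010\rangle$ and $|C\rangle=|001\rangle$. Let $P$ project onto the span of these vectors and $|000\rangle$. Put
$$
h_{XY}=i|X\rangle\langle Y|-i|Y\rangle\langle X|,\qquad h=h_{AB}+h_{BC}+h_{CA},\qquad\rho_\star=\tfrac1{12}(\mathbb 1+P+h).
$$
The eigenvalues of $h$ are $0,\pm\sqrt3$, so $\rho_\star$ has full rank. It is invariant under cyclic permutations of the qubits.

On the span of $|000\rangle,|110\rangle,|101\rangle$, the partial transpose $12\rho_\star^{T_A}$ acts as
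$$
\begin{pmatrix}2&i&-i\\-i&1&0\\i&0&1\end{pmatrix},
$$
with eigenvalues $0,1,3$. It is positive definite on the complement. Its kernel is spanned by $\phi=(|000\rangle+i|110\rangle-i|101\rangle)/\sqrt3$. Put $N_A=|\phi\rangle\langle\phi|^{T_A}$.

For small $\lambda\geq0$, the operator $\rho_\star-\lambda(\mathbb 1-N_A)$ is positive and has positive partial transpose. It commutes with $\mathbb 1_A\otimes|11\rangle\langle11|_{BC}$, so it splits into blocks of dimensions $2\otimes3$ and $2\otimes1$. It is therefore separable across $A|BC$ [20]. In particular $\rho_\star$ is separable, and $N_A$ is a witness at it.

Let $N$ be any witness at $\rho_\star$. Every $\mathbb 1+\Delta$ with $\Delta$ Hermitian and $\|\Delta\|_2\le1$ is separable [21]. Hence $\operatorname{Tr}N\ge\|N\|_2$, and $\mathbb 1-N_A$ is separable. The decomposition above then forces $\operatorname{Tr}N(\mathbb 1-N_A)=0$. Thus $\operatorname{Tr}NN_A\ge\|N\|_2$ with $\|N_A\|_2=1$, and $N$ is a positive multiple of $N_A$. By cyclic symmetry, the cut $B|CA$ also has a unique witness $N_B$.

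The operators $\rho_\star,N_A,N_B$ all preserve Hamming weight, and $\rho_\star$ is scalar on each sector of weight other than one. On the weight-one sector, $3N_A=h_{BC}-h$ and $3N_B=h_{CA}-h$. Therefore
$$
\operatorname{Tr}\rho_\star[N_A,N_B]=\tfrac1{108}\operatorname{Tr}h_{AB}[h_{BC},h_{CA}]=-\tfrac i{54}\ne0,
$$
and Corollary 5 applies. ∎

---

# Appendix

Appendix A expresses the regularised Rényi divergences as spectral radii. Appendix B bounds their slope at order one. Theorems 1 and 2 are proved in Appendices C and D.

Throughout, $V$ is the space of operators on $\mathcal H$, with inner product $\langle\eta,\xi\rangle=\operatorname{Tr}\eta^\dagger\xi$ and norm $|\xi|$. We regard $\xi\in V$ as a purification of $\xi\xi^\dagger$. Schatten norms are written $\|\cdot\|_p$, and $z=x+iy$.

## A. Regularised Rényi divergences as spectral radii

For $0<t<1$, let $\alpha=1/(1-t)$. For positive operators on $\mathcal H^{\otimes n}$ and on $\mathcal H$ respectively, define
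$$
Q_{n,t}(X)=\inf_{\sigma\in\mathcal S_n,\ \sigma>0}\|\sigma^{-t/2}X\sigma^{-t/2}\|_\alpha,\qquad Q_t(X)=\lim_{n\to\infty}Q_{n,t}(X^{\otimes n})^{1/n}.
$$
The functions $Q_{n,t}$ are permutation invariant and submultiplicative under tensor products. The limit therefore exists and is an infimum.

For states, $t^{-1}\ln\|\sigma^{-t/2}\rho\sigma^{-t/2}\|_\alpha$ is the sandwiched Rényi divergence $\widetilde D_\alpha(\rho\|\sigma)$. We use its standard properties [22]. It obeys data processing, and it increases with $\alpha$ from $D$ to $D_{\max}$. Moreover, $\|\sigma^{-t/2}X\sigma^{-t/2}\|_\alpha^\alpha$ is jointly convex in $(X,\sigma)$.

We extend $f$ to positive operators by homogeneity of degree one. The operator $W$ is then its ordinary gradient.

**Lemma 7.**

(a) $Q_{n,t}$ and $Q_t$ are positively homogeneous, monotone and convex.

(b) Every test satisfies $\operatorname{Tr}TX\le Q_{n,t}(X)\,\beta(T)^t$.

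(c) The function $f$ is convex. If $\rho$ is regular, the subgradients $Y$ of $Q_t$ at $X$ satisfy $Y=\mathbb 1+tW+o(t)$ as $(t,X)\to(0,\rho)$.

*Proof.* (a) Homogeneity and monotonicity are clear. Joint convexity makes $Q_{n,t}^\alpha$ convex. So the homogeneous function $Q_{n,t}$ has convex sublevel sets, and is itself convex. Expanding the tensor power gives
$$
Q_{n,t}\big((X+X')^{\otimes n}\big)\le\sum_k\binom nk Q_{k,t}(X^{\otimes k})\,Q_{n-k,t}(X'^{\otimes(n-k)})\le C_\epsilon\big(Q_t(X)+Q_t(X')+\epsilon\big)^n
$$
for every $\epsilon>0$. Hence $Q_t$ is subadditive, and so convex.

(b) For a state $X$, data processing under the measurement $\{T,\mathbb 1-T\}$ gives
$$
(\operatorname{Tr}TX)^\alpha(\operatorname{Tr}T\sigma)^{1-\alpha}\le\|\sigma^{-t/2}X\sigma^{-t/2}\|_\alpha^\alpha .
$$
Take the $\alpha$-th root, optimise over $\sigma$, and use homogeneity.

(c) The infima over $n$, $\sigma$ and $t$ commute, so $t^{-1}\ln Q_t\downarrow f$ on states as $t\downarrow0$. Thus the convex functions $(Q_t-\operatorname{Tr})/t$ converge pointwise to $f$, which is convex. When convex functions converge pointwise on an open set, their subgradients at points tending to a point of differentiability of the limit converge to its gradient [23, Theorem 24.5]. This gives the claim. ∎

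For $v\in V^{\otimes n}$ put $\nu_t(v)=Q_{n,t}(vv^\dagger)^{1/2}$, and let
$$
\Sigma_t=\{\eta\in V:\ |\langle\eta^{\otimes n},v\rangle|\le\nu_t(v)\text{ for all }n\text{ and all }v\in V^{\otimes n}\}.
$$

**Lemma 8.** For every $\xi\in V$, we have $Q_t(\xi\xi^\dagger)=\max_{\eta\in\Sigma_t}|\langle\eta,\xi\rangle|^2$.

*Proof.* Taking $v=\xi^{\otimes n}$ gives "$\ge$".

For the converse, note that $(v+v')(v+v')^\dagger\le(1+s)vv^\dagger+(1+s^{-1})v'v'^\dagger$ for $s>0$. Applying Lemma 7(a) and optimising over $s$ shows that $\nu_t$ is a norm. It is permutation invariant, so the symmetriser $\Pi$ on $V^{\otimes n}$ is a contraction for it.

The $\ell^1$ direct sum of the symmetric powers of $V$, with product $\Pi(v\otimes v')$, is thus a commutative unital Banach algebra. The spectral radius of $\xi$ in this algebra is $Q_t(\xi\xi^\dagger)^{1/2}$. By Gelfand's theorem [24], it equals $|\chi(\xi)|$ for some character $\chi$, and characters are contractive.

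On $V$ we have $\chi=\langle\eta,\cdot\rangle$ for some $\eta$. By multiplicativity of $\chi$, it follows that $\chi(\Pi v)=\langle\eta^{\otimes n},v\rangle$ on $V^{\otimes n}$. Hence $\eta\in\Sigma_t$. ∎

## B. A sharp second-order bound

We need the following compactness theorem for plurisubharmonic (psh) functions [25].

**Compactness.** Let $u_k$ be psh on balls exhausting $V$ and locally uniformly bounded above, with $\liminf_k u_k(p)\ge0$ at some point $p$. Then a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a psh function $u$ with $u(p)\ge0$.

By the sub-mean inequality, a continuous upper bound on $u$ that holds almost everywhere holds everywhere. We also need an elementary rigidity statement.

**Lemma 9.** Let $\varphi$ be subharmonic on $\mathbb C$. Suppose that $\varphi(0)\ge0$, that $\varphi(z)\le Cx^2$ everywhere, and that $\varphi\le0$ on the line $x=1$. Then $\varphi=0$ on the strip $0\le x\le1$.

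*Proof.* The Phragmén–Lindelöf principle gives $\varphi\le0$ on the strip. If $\varphi$ vanishes at an interior point, it vanishes on the open strip by the maximum principle. It then vanishes on the closed strip by upper semicontinuity.

Otherwise $\varphi\le-\kappa<0$ on the segment $x=\frac12$, $|y|\le\frac12$. Comparison on the rectangle $[0,\frac12]\times[-\frac12,\frac12]$ gives
$$
\varphi(z)\le-\kappa\,\frac{\sinh(\pi x)\cos(\pi y)}{\sinh(\pi/2)}.
$$
So $\varphi(z)\le-\kappa'x$ for small $z$ with $x\ge0$, where $\kappa'>0$. The mean of $\varphi$ over a small circle $|z|=r$ is then at most $-\kappa'r/\pi+Cr^2<0$. This contradicts $\varphi(0)\ge0$. ∎

Fix a regular state $\rho$, write $f=f(\rho)$, and put
$$
g=\rho^{1/2},\qquad a=(W-f\mathbb 1)g,\qquad q_t(\xi)=e^{-tf}Q_t(\xi\xi^\dagger),\qquad e_t=q_t(g)-1.
$$
Then $\langle g,a\rangle=0$, and $|a|^2$ is the variance of $W$ in $\rho$. By Lemma 7(c), the subgradients of $e^{-tf}Q_t$ at points within $O(t)$ of $\rho$ equal $\mathbb 1+t(W-f\mathbb 1)+o(t)$. The subgradient inequalities at the two ends of a segment therefore give, uniformly for bounded $w\in V$,
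$$
q_t(g+tw)=|g+tw|^2+2t^2\operatorname{Re}\langle a,w\rangle+e_t+o(t^2).\tag{S1}
$$

For a psh function $u$ and $s>0$, define the rescaling
$$
u^{[s]}(w)=s^{-2}\big(u(g+sw)-\ln|1+s\langle g,w\rangle|^2\big).
$$
It is psh on $|w|<1/s$. Let $w_\perp$ be the component of $w$ orthogonal to $g$. Since $|g+sw|^2=|1+s\langle g,w\rangle|^2+s^2|w_\perp|^2$, for bounded $w$ and $b$ we have
$$
u(g+sw)\le\ln\big(|g+sw|^2+s^2b\big)\quad\Longrightarrow\quad u^{[s]}(w)\le|w_\perp|^2+b+O(s).\tag{S2}
$$

**Proposition 10.** At every regular state, $e_t\le\frac12|a|^2t^2+o(t^2)$ as $t\downarrow0$.

*Proof.* Suppose that $e_t\ge(\frac12|a|^2+\kappa)t^2$ for some $\kappa>0$, along a sequence $t\to0$. We work along this sequence.

*Step 1: the gradient map.* By Lemma 8, $q_t$ is convex, so it is differentiable almost everywhere. At a point $\xi$ of differentiability, let $\Gamma(\xi)=\frac12\nabla q_t(\xi)$. The gradient is taken with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

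Take $\xi=g+tw$ with $w$ bounded, and let $Y$ be a subgradient of $e^{-tf}Q_t$ at $\xi\xi^\dagger$. By homogeneity, $q_t(\xi')\ge\langle\xi',Y\xi'\rangle$ for all $\xi'$, with equality at $\xi$. Hence $\Gamma(\xi)=Y\xi$, and
$$
q_t(\xi')\ge q_t(\xi)+2\operatorname{Re}\langle\Gamma(\xi),\xi'-\xi\rangle+(1-O(t))|\xi'-\xi|^2 .
$$
Write $\Gamma(g+tw)=g+t\,\Gamma_t(w)$. The formula for $Y$ gives the first estimate below. Adding the last inequality to its version with $\xi$ and $\xi'$ exchanged gives the second:
$$
\Gamma_t(w)=w+a+o(1),\qquad|\Gamma_t(w)-\Gamma_t(\tilde w)|\ge(1-O(t))|w-\tilde w|.\tag{S3}
$$

Let $B$ be a ball in $V$. By (S3), the image under $\Gamma_t$ of the differentiability points in $B$ lies within $o(1)$ of $a+B$. The inverse of $\Gamma_t$ is Lipschitz with constant $1+O(t)$, so this image has volume at least $(1-O(t))\operatorname{vol}B$. It therefore covers $a+B$ up to a set of volume $o(1)$.

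Put $w'=\Gamma_t(w)$. Since $q_t(\xi)=\operatorname{Re}\langle\Gamma(\xi),\xi\rangle$, equations (S1) and (S3) give
$$
\begin{aligned}
q_t(\xi)&=2\operatorname{Re}\langle\Gamma(\xi),\xi\rangle-q_t(\xi)\\
&=|\Gamma(\xi)|^2-|\Gamma(\xi)-\xi|^2-2t^2\operatorname{Re}\langle a,w\rangle-e_t+o(t^2)\\
&\le|g+tw'|^2+t^2\Big(-2\operatorname{Re}\langle a,w'\rangle+\tfrac12|a|^2-\kappa+o(1)\Big).
\end{aligned}\tag{S4}
$$

*Step 2: a polynomial.* For each $t$, apply (2) with a sufficiently large $n\ge t^{-3}$. Uhlmann's theorem and $\widetilde D_\alpha\le D_{\max}$ give a unit vector $v\in V^{\otimes n}$ with
$$
|\langle v,g^{\otimes n}\rangle|\ge\tfrac12,\qquad\nu_t(v)^2\le e^{nt(f+t^2)}.
$$
The function $u_t(\xi)=\frac1n\ln|\langle v,\xi^{\otimes n}\rangle|^2$ is psh. It satisfies $u_t(\xi)\le\ln|\xi|^2$ and $u_t(g)\ge-t^3\ln4$.

Let $\eta\in\Sigma_t$ attain the maximum in Lemma 8 at a differentiability point $\xi$. The function $e^{-tf}|\langle\eta,\cdot\rangle|^2$ touches $q_t$ from below at $\xi$, so $\Gamma(\xi)=e^{-tf}\langle\eta,\xi\rangle\eta$. The definition of $\Sigma_t$ now gives
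$$
u_t(\Gamma(\xi))\le\ln q_t(\xi)+t^3.\tag{S5}
$$

*Step 3: the limit.* By (S2) and compactness, a subsequence of $u_t^{[t]}$ converges to a psh function $U$ with $U(0)\ge0$ and $U(w)\le|w_\perp|^2$. Equations (S2), (S4) and (S5), together with the covering property in Step 1, give
$$
U(w)\le|w_\perp|^2-2\operatorname{Re}\langle a,w\rangle+\tfrac12|a|^2-\kappa
$$
almost everywhere, and hence everywhere.

Define $\varphi(z)=U(za/2)+\frac14|a|^2\operatorname{Re}z^2$. This function is subharmonic, with $\varphi(0)\ge0$ and $\varphi(z)\le\frac12|a|^2x^2$. On the line $x=1$ it is at most $-\kappa$. This contradicts Lemma 9. ∎

## C. Proof of Theorem 1

Suppose that the conclusion fails. Then there are $n_k\to\infty$ and tests $T_k$ with
$$
\beta_j(T_k)\le e^{-n_k(f_j(\rho)-1/k)}\quad(j=1,2),\qquad\operatorname{Tr}T_k\rho^{\otimes n_k}>e^{-n_k/k}.
$$
The functions
$$
u_k(\xi)=\frac1{n_k}\ln\operatorname{Tr}T_k(\xi\xi^\dagger)^{\otimes n_k}=\frac1{n_k}\ln\big|T_k^{1/2}\xi^{\otimes n_k}\big|^2
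$$
are psh. They satisfy $u_k(\xi)\le\ln|\xi|^2$ and $u_k(g)\ge-1/k$. Let $u$ be a limit provided by compactness. Then $u(g)=0$ and $u(\xi)\le\ln|\xi|^2$.

Write $q_{j,t}$ and $a_j$ for the objects of Appendix B associated with $\mathcal S^j$. Lemma 7(b) gives
$$
u\le\ln q_{j,t}\qquad\text{for }j=1,2\text{ and all }t\in(0,1).
$$

Let $U$ be a limit of $u^{[s]}$ along a sequence $s\to0$, so that $U(0)\ge0$. Fix $\theta>0$ and take $t=\theta s$. Equation (S1), Proposition 10 and (S2) give
$$
U(w)\le|w_\perp|^2+2\theta\operatorname{Re}\langle a_j,w\rangle+\tfrac12\theta^2|a_j|^2,\qquad j=1,2.\tag{S6}
$$
This also holds for $\theta=0$.

Define $\varphi(z)=U(-za_1/2)+\frac14|a_1|^2\operatorname{Re}z^2$. For $j=1$, equation (S6) reads
$$
\varphi(z)\le\tfrac12|a_1|^2(x-\theta)^2.
$$
The cases $\theta=0$ and $\theta=1$ verify the hypotheses of Lemma 9. Hence $\varphi(iy)=0$ for all real $y$.

Now apply (S6) with $j=2$ and $\theta=1$ at $w=-iya_1/2$. We obtain
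$$
0\le y\operatorname{Im}\langle a_2,a_1\rangle+\tfrac12|a_2|^2\qquad\text{for all }y\in\mathbb R.
$$
Thus $\operatorname{Im}\langle a_2,a_1\rangle=0$. But $2\operatorname{Im}\langle a_2,a_1\rangle=i\operatorname{Tr}\rho[W_1,W_2]$, which is non-zero by assumption. ∎

## D. Proof of Theorem 2

We first consider one multiplicative theory. Define two norms on $V$ by
$$
\|\xi\|_{[0]}=|\xi|,\qquad\|\xi\|_{[1]}^2=\min\{\lambda:\ \xi\xi^\dagger\le\lambda\sigma\text{ for some }\sigma\in\mathcal S_1\}.
$$
The second is a norm by the argument used in Lemma 8. Its unit ball consists of the operators $\sigma^{1/2}K$ with $\sigma\in\mathcal S_1$ and $\|K\|_\infty\le1$. Its dual norm is therefore $\|\eta\|_{[1]}^*=\max_{\sigma\in\mathcal S_1}\|\sigma^{1/2}\eta\|_1$.

Let $\|\xi\|_{[t]}$ be the complex interpolation norm. It is the infimum of
$$
\sup_y\max\{\|G(iy)\|_{[0]},\|G(1+iy)\|_{[1]}\}
$$
over bounded continuous functions $G$ on $0\le x\le1$ that are holomorphic inside and satisfy $G(t)=\xi$. By Calderón's duality theorem [26], its dual norm is obtained by interpolating the two dual norms. Since $|\xi|\le\|\xi\|_{[1]}\le c^{-1/2}|\xi|$, we have
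$$
|\xi|\le\|\xi\|_{[t]}\le c^{-t/2}|\xi|,\qquad\|\xi\|_{[t]}\le\|\xi\|_{[1]}.\tag{S7}
$$

We also use the three-lines theorem for Schatten norms [27]. It states that a bounded holomorphic matrix function with $p_0$-norm at most $M_0$ on $x=0$ and $p_1$-norm at most $M_1$ on $x=1$ has $p$-norm at most $M_0^{1-t}M_1^t$ at $z=t$, where $1/p=(1-t)/p_0+t/p_1$.

**Lemma 11.** For a multiplicative theory:

(a) $\|\sigma^{1/2}(\eta_1\otimes\dots\otimes\eta_n)\|_1\le\prod_i\|\eta_i\|^*_{[1]}$ for all $\sigma\in\mathcal S_n$.

(b) $Q_t(\xi\xi^\dagger)=\|\xi\|_{[t]}^2$.

(c) Every full-rank state is regular, and $W$ is a locally Lipschitz function of the state.

*Proof.* (a) Alberti's formula [28] states that
$$
\|\sigma^{1/2}\eta\|_1=\inf_{Y>0}\tfrac12\big(\operatorname{Tr}\sigma Y+\operatorname{Tr}\eta\eta^\dagger Y^{-1}\big)=\inf_{Y>0}\big(\operatorname{Tr}\sigma Y\cdot\operatorname{Tr}\eta\eta^\dagger Y^{-1}\big)^{1/2}.
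$$
Apply Sion's minimax theorem to the first expression and rescale $Y$. This gives $(\|\eta\|_{[1]}^*)^2=\inf_Y\beta(Y)\operatorname{Tr}\eta\eta^\dagger Y^{-1}$. Now use Alberti's formula on $n$ copies with $Y=Y_1\otimes\dots\otimes Y_n$, together with multiplicativity.

(b) Let $\sigma\in\mathcal S_n$ have full rank, and let $\Xi_i$ be nearly optimal interpolating functions for $\eta_i$ in the dual norms. Apply the three-lines theorem to $\sigma^{z/2}\bigotimes_i\Xi_i(z)$, using (a). This gives $\|\sigma^{t/2}\bigotimes_i\eta_i\|_{2/(1+t)}\le\prod_i\|\eta_i\|^*_{[t]}$. By Hölder's inequality,
$$
\Big\|\sigma^{-t/2}\bigotimes\nolimits_i\xi_i\Big\|_{2\alpha}\ge\prod_i\|\xi_i\|_{[t]}.\tag{S8}
$$
In particular $Q_t(\xi\xi^\dagger)\ge\|\xi\|^2_{[t]}$.

For the converse, the operators $\sigma^{\otimes n}$ with $\sigma\in\mathcal S_1$ span a real space of dimension $M\le(n+1)^{d^2}$. Choose among them a basis of maximal volume, and let $\bar\sigma_n\in\mathcal S_n$ be its average. By Cramer's rule, each $\sigma^{\otimes n}$ has coefficients in $[-1,1]$ in this basis. Hence $\sigma^{\otimes n}\le M\bar\sigma_n$.

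Let $G$ be a nearly optimal interpolating function for $\xi$. The three-lines theorem, applied to $\bar\sigma_n^{-z/2}G(z)^{\otimes n}$ with $p_0=2$ and $p_1=\infty$, gives
$$
Q_{n,t}\big((\xi\xi^\dagger)^{\otimes n}\big)\le M^t\|\xi\|_{[t]}^{2n}.
$$
Take $n$-th roots and let $n\to\infty$.

(c) By (S8) and (b), $\widetilde D_\alpha(\bigotimes_i\rho_i\|\sigma)\ge\sum_i f(\rho_i)$. Letting $\alpha\to1$ gives the same bound for $D$. Let $S$ be the von Neumann entropy and let $\bar\rho=\sum_kp_k\rho_k$ be a mixture. Expanding $\bar\rho^{\otimes n}$, we find
$$
-\operatorname{Tr}\bar\rho^{\otimes n}\ln\sigma\ge n\sum_kp_k\big(f(\rho_k)+S(\rho_k)\big).
$$
Thus $f+S$ is concave. Since $S$ is smooth on full-rank states, $f$ is both convex and locally semiconcave there. Such a function has a locally Lipschitz gradient [29]. ∎

By Lemma 11(c), the equation
$$
\frac{d\xi}{dy}=\frac i2\,W(\xi\xi^\dagger)\,\xi\tag{S9}
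$$
defines a flow $\Phi_y$ on invertible matrices. It preserves $\xi^\dagger\xi$, so it exists for all times. It also commutes with multiplication by a phase.

**Lemma 12.** Let $g\in V$ be invertible with $|g|=1$. There is a holomorphic function $\xi$ on $|x|<1$ such that $\xi(iy)=\Phi_y(g)$, $|\xi(z)|\le c^{-1/2}$, and $\|\xi(z)\|^*_{[1]}\le1$ for $0<x<1$.

*Proof.* Fix $t\in(0,1)$. Duality and Montel's theorem give holomorphic functions $G,\Xi$ on $0<x<1$ with
$$
\|G(z)\|_{[x]}\le1,\qquad\|\Xi(z)\|_{[x]}^*\le1,\qquad G(t)=g/\|g\|_{[t]},\qquad\langle\Xi(t),G(t)\rangle=1 .
$$
The holomorphic function $\langle\Xi(\bar z),G(z)\rangle$ has modulus at most one and equals one at $t$. It is therefore identically one. By (S7),
$$
|\Xi(x+iy)-G(x-iy)|^2\le c^{-x}-1 .
$$
Define $\xi_t(z)=\Xi(z)$ for $x>0$ and $\xi_t(z)=G(-z)$ for $x<0$. This function is bounded by $c^{-1/2}$, and its jump across the imaginary axis vanishes uniformly. It thus satisfies the Cauchy–Riemann equations as a distribution, and extends holomorphically across the axis.

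Let $t\to0$ and take a locally uniform subsequential limit $\xi$. Then $\xi(0)=g$. For $0<x<1$, the vectors $\xi_\pm=\xi(\pm x+iy)$ satisfy
$$
\|\xi_-\|_{[x]}\le1,\qquad\|\xi_+\|^*_{[x]}\le1,\qquad\langle\xi_+,\xi_-\rangle=1.\tag{S10}
$$
Together with (S7), this proves the stated bounds. Letting $x\to0$ gives $|\xi(iy)|=1$.

It remains to identify $\xi(iy)$. Take $y$ such that $\xi(iy)$ is invertible, and let $x$ be small. By (S10) and Lemma 11(b), the vector $2\xi_+$ is a subgradient at $\xi_-$ of the convex function $\zeta\mapsto Q_x(\zeta\zeta^\dagger)$. The derivative of this function at $\xi_-$ in a direction $w$ is $\max_Y2\operatorname{Re}\langle Y\xi_-,w\rangle$, where $Y$ ranges over the subgradients of $Q_x$ at $\xi_-\xi_-^\dagger$. Hence $\xi_+=Y\xi_-$ for one such $Y$.

Lemma 7(c) now gives $\xi_+=(\mathbb 1+xW+o(x))\xi_-$, with $W$ evaluated at $\xi(iy)\xi(iy)^\dagger$. Therefore $2\xi'(iy)=W\xi(iy)$, which is (S9). Solutions of (S9) preserve singular values, so $\xi(iy)$ stays invertible and equals $\Phi_y(g)$ for all $y$. ∎

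*Proof of Theorem 2.* Regularity is Lemma 11(c). Necessity follows from Theorem 1 with $\mathcal R=\{\rho\}$. Assume now that all brackets vanish. The constants below depend only on the theories.

*Step 1: the flows commute.* The vector field (S9) for $\mathcal S^j$ is $\frac i4\nabla F_j$, where $F_j(\xi)=f_j(\xi\xi^\dagger)$. The hypothesis says that $\operatorname{Re}\langle\nabla F_k,i\nabla F_j\rangle=0$. Each flow therefore conserves every $F_k$.

Differentiating this identity shows that the Lie brackets of the vector fields vanish almost everywhere. Complete, locally Lipschitz vector fields with this property have commuting flows [30].

Fix a full-rank state $\rho$, write $g=\rho^{1/2}$ and $f_j=f_j(\rho)$, and define
$$
\zeta(y)=e^{-\frac i2\sum_jy_jf_j}\,\Phi^1_{y_1}\circ\dots\circ\Phi^m_{y_m}(g),\qquad y\in\mathbb R^m .
$$
Because the flows commute, Lemma 12 applies in each variable separately. With the other variables fixed, $\zeta$ is the restriction to $z=iy_j$ of $e^{-zf_j/2}\xi(z)$, where $\xi$ is a function given by that lemma for $\mathcal S^j$.

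By Cauchy's estimate, $|\partial_j\zeta|\le C$. Moreover, $\partial_j\zeta=\frac i2(W_j(\zeta\zeta^\dagger)-f_j\mathbb 1)\zeta$ is orthogonal to $\zeta$. Hence $\langle g,\partial_j\zeta\rangle=\langle g-\zeta,\partial_j\zeta\rangle=O(|y|)$, and $\langle g,\zeta(y)\rangle=1+O(|y|^2)$. Since $\zeta$ and $g$ are unit vectors,
$$
|\zeta(y)^{\otimes n}-g^{\otimes n}|=O(\sqrt n\,|y|).\tag{S11}
$$

*Step 2: one vector for all theories.* Let $L=n^{3/4}$, and let $k_L$ be the probability density on $\mathbb R$ proportional to $(\sin Ly/Ly)^4$. This function is entire, and
$$
\int|y|\,k_L(y)\,dy=O(1/L),\qquad\int|k_L(y-ix)|\,dy\le Ce^{4L}\quad(0\le x\le1).
$$
Set
$$
v=\int_{\mathbb R^m}\zeta(y)^{\otimes n}\prod_jk_L(y_j)\,dy .
$$
By (S11), $|v-g^{\otimes n}|=O(n^{-1/4})$.

Fix $j$, and shift the contour in $z=iy_j$ to the line $\operatorname{Re}z=x<1$. This is allowed because $\xi$ is bounded and $k_L$ decays uniformly in horizontal strips. On that line, Lemmas 11(a) and 12 give $\|\sigma^{1/2}\xi(z)^{\otimes n}\|_1\le1$ for all $\sigma\in\mathcal S_n^j$. Letting $x\to1$, we obtain
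$$
\|\sigma^{1/2}v\|_1\le Ce^{4L-nf_j/2}\qquad\text{for all }\sigma\in\mathcal S^j_n\text{ and all }j.\tag{S12}
$$

*Step 3: a test for a known state.* Put $\lambda_j=e^{nf_j-n^{4/5}}$. For any choice of $\sigma_j\in\mathcal S^j_n$, let $\sigma=\sum_j\lambda_j\sigma_j$. The Powers–Størmer inequality [31], subadditivity of $\operatorname{Tr}\sqrt{\cdot}$, and (S12) give
$$
\min_{0\le T\le\mathbb 1}\big[\operatorname{Tr}(\mathbb 1-T)vv^\dagger+\operatorname{Tr}T\sigma\big]\le\|\sigma^{1/2}v\|_1\le\sum_j\lambda_j^{1/2}\|\sigma_j^{1/2}v\|_1\le mCe^{4L-n^{4/5}/2}.
$$
By the minimax theorem, one test $T_\rho$ attains this bound for all choices of the $\sigma_j$. For large $n$, it follows that
$$
\operatorname{Tr}(\mathbb 1-T_\rho)\rho^{\otimes n}\le\epsilon_n,\qquad\beta_j(T_\rho)\le e^{-nf_j(\rho)+n^{4/5}}\quad\text{for all }j,\tag{S13}
$$
where $\epsilon_n\to0$. Neither $\epsilon_n$ nor the threshold on $n$ depends on $\rho$. Continuity of the $f_j$ and compactness of the set of tests therefore extend (S13) to singular states.

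*Step 4: a test for a set of states.* We adapt the Carathéodory reduction of [5, Appendix B]. Every element of $\operatorname{conv}\{\rho^{\otimes n}:\rho\in\mathcal R\}$ is a mixture of at most $M=(n+1)^{d^2}$ states $\rho_i^{\otimes n}$. For such a mixture, put
$$
K=n\sum_iT_{\rho_i},\qquad T=K(\mathbb 1+K)^{-1}.
$$
Then $T\le K$, and for each $i$,
$$
\mathbb 1-T=(\mathbb 1+K)^{-1}\le(\mathbb 1+nT_{\rho_i})^{-1}\le\mathbb 1-T_{\rho_i}+\tfrac1n\mathbb 1 .
$$
Thus $T$ rejects the mixture with probability at most $\epsilon_n+1/n$, and
$$
\beta_j(T)\le nM\exp\Big(-n\inf_{\mathcal R}f_j+n^{4/5}\Big)\qquad\text{for all }j.
$$
The tests obeying these $m$ bounds form a compact convex set. By the minimax theorem, one of them rejects every $\rho^{\otimes n}$ with $\rho\in\mathcal R$ with probability at most $\epsilon_n+1/n$. This is (1) for all the theories at once. ∎
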